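# The Sparsity Level of Regularized Gaussian Distributions: Isoperimetry and Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares problems with a convex piecewise linear regularizer turn Gaussian perturbations of the data into sparse random vectors. The resulting regularized Gaussian distribution resembles the posterior of a variable dimension model, but the weights it gives to the different dimensions are implicit. We ask which shapes these weights can take. Let $D$ be the sparsity level of a sample and $r$ the rank of the forward operator. We prove that, as $r\to\infty$, the law of $D$ satisfies the Gaussian isoperimetric inequality at every single integer. The constant is optimal, and the error is uniform over operators, data and regularizers. We also determine all limit laws of $(D-\mathbb ED)/\sqrt{r/2}$. They are exactly the centered one-dimensional regularized Gaussians, and each of them arises from the lasso. In the limit, the sparsity level can therefore have atoms and several modes, but never a gap.

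## 1. Introduction

Suppose that a signal $x\in\mathbb R^n$ is observed through $b=Ax+e$, with $A\in\mathbb R^{m\times n}$ and Gaussian noise $e$ of precision $\lambda$. Everink, Dong and Andersen [8] proposed to quantify the uncertainty in $x$ by the distribution of

$$x^\star=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{\frac\lambda2\|Ax-\hat b\|_2^2+f(x)\Big\},\qquad \hat b\sim\mathcal N(b,\lambda^{-1}I).\tag{1.1}$$

When $A$ has rank $n$, this is the image of a Gaussian under a proximal operator, which they call a regularized Gaussian. If $f$ is convex and piecewise linear, its domain splits into finitely many relatively open polyhedra on which $\partial f$ is constant. They compute the law of $x^\star$ conditioned on each piece, and interpret the whole distribution as the posterior of a variable dimension model with an implicit model prior.

The dimension $D$ of the piece containing $x^\star$ is the *sparsity level* of the sample. It counts nonzero entries for the lasso and for nonnegativity constraints, and flat regions for anisotropic total variation. It also drives the hyperparameter update in the Gibbs sampler of [8]. The conditional laws, however, say nothing about the law of $D$. In a variable dimension model, a suitable model prior produces any desired posterior law of the dimension. Which laws can (1.1) produce? Can it, for instance, hesitate between a sparser and a denser explanation and exclude everything in between?

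For general $A$, $b$ and $f$, earlier work concerns the location and spread of $D$. Its mean is the number of degrees of freedom of the fit [16, 22], and the second order Stein formula of Bellec and Zhang [2] gives $\operatorname{Var}D\le r/2$, where $r=\operatorname{rank}A$. For the lasso with a random Gaussian operator, concentration is proved in [5].

The shape of the law is understood when $b=0$ and $f$ is the characteristic function of a cone. The probabilities $\mathbb P(D=k)$ are then conic intrinsic volumes [1, 15]. They obey central limit theorems [10, 14], and Fu and Wang [9] recently proved that they are log-concave. These results use the conic Steiner formula, which is not available for general data and regularizers.

In this paper we answer the question in high dimension. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\mathcal I=\varphi\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. We prove that

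$$\sqrt{r/2}\;\mathbb P(D=k)\ \ge\ \mathcal I\big(\mathbb P(D\le k)\big)-o(1)\qquad(r\to\infty),\tag{1.2}$$

uniformly in $k$, $A$, $b$, $\lambda$ and $f$. We also show that the limit laws of $(D-\mathbb ED)/\sqrt{r/2}$ are exactly the centered laws of the form $\operatorname{prox}_h(G_0)$, with $G_0\sim\mathcal N(0,1)$ and $h$ convex. In other words, *the sparsity level of a regularized Gaussian is asymptotically a regularized Gaussian, and it can be any centered one.* In particular, neither log-concavity nor the central limit theorem extends to the general case, whereas Gaussian isoperimetry holds throughout.

The difficulty is that $D$ is a piecewise constant function of $\hat b$ whose level sets can be arbitrarily finely interlaced. Isoperimetry in the data space therefore does not apply directly. We replace Lipschitz continuity by an exact chain rule for functions of $D$.

Section 2 proves the chain rule and a non-asymptotic counterpart of (1.2). Section 3 determines the limit laws and proves (1.2). Section 4 draws the consequences for uncertainty quantification and gives a simple non-Gaussian example. Three auxiliary lemmas are proved in Appendix A.

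## 2. The Sparsity Level in Finite Dimension

Subsection 2.1 expresses the sparsity level through a Jacobian and derives the chain rule. Subsection 2.2 uses it to show that no sparsity level in the bulk of the distribution can be skipped.

### 2.1. General theory

Every problem considered below satisfies the following assumption.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, convex and piecewise linear, $r=\operatorname{rank}A\ge1$, and (1.1) has exactly one solution for every $\hat b\in\mathbb R^m$.

Existence and uniqueness are automatic when $r=n$. A second randomized least squares term, used in [8] to represent a Gaussian prior, is covered by stacking it with the first.

**Definition 2.2.** For $x\in\operatorname{dom}f$, let $\mathbf F(x)=\{x':\partial f(x')=\partial f(x)\}$. The sparsity level and its normalization are

$$D=\dim\mathbf F(x^\star),\qquad X=\frac{D-\mathbb ED}{\sqrt{r/2}}.$$

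The sets $\mathbf F(x)$ form the polyhedral partition of [8]. There are finitely many, each is convex and relatively open, and $f$ is affine on each.

After rescaling and choosing an orthonormal basis of the range of $A$, we may assume that $\lambda=1$, $m=r$ and $\hat b=b+y$ with $y\sim\mathcal N(0,I_r)$. Write $P(y)=Ax^\star$. The next lemma is the usual degrees of freedom computation [16, 22].

**Lemma 2.3.** *The map $P$ is 1-Lipschitz. For almost every $y$, its Jacobian $M(y)$ is an orthogonal projection of rank $D$.*

*Proof.* The optimality condition is $A^T(b+y-P(y))\in\partial f(x^\star)$. Monotonicity of $\partial f$ gives $\|P(y)-P(y')\|_2^2\le\langle y-y',P(y)-P(y')\rangle$, so $P$ is 1-Lipschitz.

Let $\mathbf F$ be a set of the partition, with direction space $\mathbf T$. By the optimality condition, the set of $y$ with $x^\star\in\mathbf F$ is convex. Almost every $y$ is therefore interior to one such set. For $y,y'$ in this set, the difference of the two subgradients is orthogonal to $\mathbf T$. Hence $y-y'-(P(y)-P(y'))$ is orthogonal to $A\mathbf T$, while $P(y)-P(y')\in A\mathbf T$. So $M$ is the orthogonal projection onto $A\mathbf T$.

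If $v\in\mathbf T$ and $Av=0$, the objective is affine near $x^\star$ in the direction $v$, and hence constant. Uniqueness forces $v=0$. Thus $\dim A\mathbf T=D$. ∎

From now on, $|\cdot|$ denotes the Euclidean or Frobenius norm, and $L^p$ refers to the law of $y$. The Gaussian Sobolev space $W$ has norm $\|V\|_W^2=\mathbb E|V|^2+\mathbb E|\nabla V|^2$. The adjoint of the gradient is $\nabla^*V=\langle y,V\rangle-\operatorname{div}V$. The operator $\mathcal L=\nabla^*\nabla$ multiplies the $d$-th Wiener chaos component $h^{(d)}$ of a function $h$ by $d$, and $O_t=e^{-t\mathcal L}$ is the Ornstein–Uhlenbeck semigroup. We use the following standard facts [4, 18]:

$$\nabla\mathcal L=(\mathcal L+1)\nabla,\qquad\|\nabla^*V\|_{L^2}\le\|V\|_W,\qquad\|h-O_th\|_{L^2}^2\le t\,\mathbb E|\nabla h|^2.\tag{2.1}$$

The middle inequality is an equality when $V$ is a gradient. We also use the Gaussian Poincaré and concentration inequalities, and hypercontractivity. The last of these bounds the $L^p$ norms, $p<\infty$, of a polynomial of bounded degree and of its derivatives by a dimension-free multiple of its $L^2$ norm.

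By Lemma 2.3, the matrix $H=2M-I$ is symmetric and orthogonal. Put

$$\varepsilon=(2r)^{-1/2},\qquad \mathcal KV=\varepsilon\big(\langle Hy,V\rangle-\operatorname{tr}(H\nabla V)\big).$$

Then $X=\varepsilon(\operatorname{tr}H-\mathbb E\operatorname{tr}H)$, and consecutive values of $X$ differ by $2\varepsilon$.

**Lemma 2.4 (chain rule).** *For every function $g:\mathbb R\to\mathbb R$ and every vector field $V\in W$,*

$$\mathbb E\Big[\frac{g(X+\varepsilon)+g(X-\varepsilon)}2\,\nabla^*V\Big]=\mathbb E\Big[\frac{g(X+\varepsilon)-g(X-\varepsilon)}{2\varepsilon}\,\mathcal KV\Big].\tag{2.2}$$

*Proof.* Piola's identity states that the cofactor matrix of the Jacobian of a smooth map has divergence-free rows [7, Section 8.1.4]. By mollification, it holds for Lipschitz maps in the sense of distributions.

For $s>0$, the map $y\mapsto y+(s-1)P(y)$ has Jacobian $sM+(I-M)$, whose cofactor matrix is $s^{D-1}M+s^D(I-M)$. The vectors $(s^k)_{k=-1}^r$, $s>0$, span $\mathbb R^{r+2}$. Hence

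$$C=c_{D-1}M+c_D(I-M)$$

is divergence-free for all real numbers $c_{-1},\dots,c_r$. Testing against $V$ times the Gaussian density gives

$$\mathbb E[\langle Cy,V\rangle-\operatorname{tr}(C\nabla V)]=0.$$

This holds first for smooth compactly supported $V$, and then for $V\in W$ because $C$ is bounded. Choose the numbers so that $c_D=g(X+\varepsilon)$ and $c_{D-1}=g(X-\varepsilon)$, and substitute $M=(I+H)/2$. ∎

Two cases will be used repeatedly. For $g(x)=x$ we obtain

$$\mathbb E[X\,\nabla^*V]=\mathbb E[\mathcal KV].\tag{2.3}$$

The right side is at most $\|V\|_W$ by Cauchy–Schwarz. Taking $V=\nabla\mathcal L^{-1}X$ recovers the variance bound $\mathbb EX^2\le1$ that follows from [2].

For an integer $k$, a step function $g$ gives

$$\mathbb E[a_k\nabla^*V]=\mathbb E[\rho_k\,\mathcal KV],\qquad a_k=\mathbf 1_{D>k}+\tfrac12\mathbf 1_{D=k},\quad \rho_k=\sqrt{r/2}\;\mathbf 1_{D=k}.\tag{2.4}$$

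Thus the event $\{D=k\}$ acts as the boundary of $\{D>k\}$.

### 2.2. Absence of gaps

To exploit (2.4), we must control $a_k$ by an $L^1$ norm of the right side, with constants independent of the dimension. The next lemma does this outside an event of small probability.

**Lemma 2.5.** *Let a function $a$, a vector field $Z$ and a symmetric matrix field $B$ belong to $L^2$. Suppose that, for some $\theta\ge0$ and all $V\in W$,*

$$\big|\mathbb E[a\nabla^*V]-\mathbb E[\langle Z,V\rangle+\operatorname{tr}(B\nabla V)]\big|\le\theta\|V\|_W.$$

*Then for every $\eta>0$ there are centered functions $h_1\in W$ and $h_2\in L^2$ with*

$$\mathbb P(a-\mathbb Ea\ne h_1+h_2)\le2\eta,\qquad\|\nabla h_1\|_{L^2}\le\frac{\|Z\|_{L^1}}{\sqrt\eta},\qquad\|h_2\|_{L^2}\le\theta+\frac{\|B\|_{L^1}}{\sqrt\eta}.$$

*Proof.* Use Lemma A.1 to write $Z=Z'+(\mathcal L+1)U_1$ and $B=B'+(\mathcal L+2)U_2$. Let $h_1$ be the centered function whose gradient is the orthogonal projection of $Z'$ onto the gradients in $L^2$. Define

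$$h_2=a-\mathbb Ea-h_1-\nabla^*U_1-\nabla^*\nabla^*U_2.$$

The last two terms vanish almost everywhere on $\{U_1=0,\,U_2=0\}$. This proves the first claim, and the second follows from $\|\nabla h_1\|_{L^2}\le\|Z'\|_{L^2}$.

Let $u$ be a centered polynomial and $V=\nabla\mathcal L^{-1}u$. By (2.1),

$$\nabla^*V=u,\qquad\|V\|_W=\|u\|_{L^2},\qquad(\mathcal L+1)V=\nabla u,\qquad(\mathcal L+2)\nabla V=\nabla^2u.$$

It follows that

$$\mathbb E[\langle Z,V\rangle+\operatorname{tr}(B\nabla V)]=\mathbb E\big[(h_1+\nabla^*U_1+\nabla^*\nabla^*U_2)u\big]+\mathbb E\operatorname{tr}(B'\nabla V).$$

Hence $|\mathbb E[h_2u]|\le(\theta+\|B'\|_{L^2})\|u\|_{L^2}$, which gives the third claim. ∎

**Theorem 2.6.** *For every integer $k$,*

$$\mathbb P(D=k)\ \ge\ \frac{\min\{\mathbb P(D<k),\,\mathbb P(D>k)\}}{12\sqrt r}-e^{-2r}.$$

*Proof.* Let $q$ be the minimum, and assume $q>0$. By (2.4), Lemma 2.5 applies to $a_k$ with

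$$Z=\tfrac12\mathbf 1_{D=k}Hy,\qquad B=-\tfrac12\mathbf 1_{D=k}H,\qquad\theta=0.$$

Take $\eta=q/4$. We have $|a_k-\mathbb Ea_k|\ge1/2$ on at least one of the events $\{D<k\}$ and $\{D>k\}$. So $|h_1+h_2|\ge1/2$ with probability at least $q/2$. Using the Poincaré inequality for $h_1$,

$$\frac q8\le\|h_1+h_2\|_{L^2}^2\le\frac4q\big(\|Z\|_{L^1}+\|B\|_{L^1}\big)^2.$$

On the other hand, $\mathbb P(|y|>\sqrt r+u)\le e^{-u^2/2}$ gives $\mathbb E(|y|-3\sqrt r)_+\le e^{-2r}$. Therefore

$$\frac q{\sqrt{32}}\le\tfrac12\mathbb E\big[\mathbf 1_{D=k}(|y|+\sqrt r)\big]\le2\sqrt r\,\mathbb P(D=k)+e^{-2r}.$$

The claim follows because $2\sqrt{32}<12$. ∎

## 3. High-Dimensional Limits

We now consider an arbitrary sequence of problems with $r\to\infty$, and suppress its index. Subsection 3.1 constructs two families of vector fields to insert in the chain rule. They yield the limit laws in Subsection 3.2 and the sharp isoperimetric inequality in Subsection 3.3.

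The letter $R$ stands for any random variable with $\|R\|_{L^2}=O(r^{-1/2})$. The implied constant may depend on parameters and test functions that are held fixed. A *weight* is a random variable $\rho$ with $0\le\rho\le\sqrt r$ and $\mathbb E\rho\le1$. Every weight satisfies $\|\rho\|_{L^2}\le r^{1/4}$, so $\mathbb E[\rho|R|]\to0$.

### 3.1. Test fields

The first family detects the part of $X$ that is sensitive to small changes of $y$. Let $w$ be the map $2P-\mathrm{id}$ minus its mean, so that $\nabla w=H$. Put

$$w_t=e^tO_tw,\qquad H_t=\nabla w_t=O_tH,\qquad U_t=\varepsilon(w_t-w).$$

The matrix $H_t$ is smooth in $y$, symmetric, and of operator norm at most one. The functions

$$t\mapsto r^{-1}\mathbb E\operatorname{tr}(HH_t)=r^{-1}\sum_de^{-dt}\|H^{(d)}\|_{L^2}^2$$

are nonincreasing with values in $[0,1]$. By Helly's theorem, we may pass to a subsequence along which they converge pointwise to a function $\kappa$. Define $\sigma\ge0$ by

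$$\sigma^2=\tfrac12\big(1-\kappa(0+)\big).$$

**Lemma 3.1.** *Fix $t\in(0,1]$ and let $\rho$ be a weight.*

*(a) We have $\mathbb E|U_t|^2\le t$ and $\|\nabla^*U_t-(X-O_tX)\|_{L^2}\le C\sqrt t$ for an absolute constant $C$.*

*(b) We have $|\nabla\operatorname{tr}H_t|\le\sqrt{r/t}$. For every $V\in W$,*

$$\operatorname{tr}(H_t\nabla V)=\langle H_ty-\nabla\operatorname{tr}H_t,V\rangle-\nabla^*(H_tV),\qquad\|\nabla^*(H_tV)\|_{L^2}\le2t^{-1/2}\|V\|_W.$$

*(c) Both $\mathbb E\big[\rho\,|r^{-1}\operatorname{tr}(HH_t)-\kappa(t)|\big]$ and $\mathbb E\big[\rho\,|r^{-1}\operatorname{tr}(H_t^2)-\kappa(2t)|\big]$ tend to zero.*

*(d) We have $\limsup\mathbb E\big[\rho\,|\mathcal KU_t-\tfrac12(1-\kappa(t))|\big]\le\sqrt t$.*

*Proof.* (a) Since $w$ is centered and $(1-e^{-x})^2\le x$ for $x\ge0$,

$$\mathbb E|w-w_t|^2=\sum_{d\ge1}(1-e^{-(d-1)t})^2\|w^{(d)}\|_{L^2}^2\le t\,\mathbb E|H|^2=tr.\tag{3.1}$$

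Next, $\nabla^*U_t=X-O_tX+\varepsilon\langle y,w_t-w\rangle$. Put $v=\langle y,w\rangle=\operatorname{tr}H+\nabla^*w$. From $\nabla^*O_t=e^tO_t\nabla^*$ we obtain

$$\langle y,w_t-w\rangle=O_tv-v+(e^{2t}-1)O_t\nabla^*w.$$

The Poincaré inequality gives $\mathbb E|w|^2\le r$. Hence $\nabla v=w+Hy$ has $L^2$ norm at most $2\sqrt r$, and $\|\nabla^*w\|_{L^2}\le\sqrt{2r}$. The claim now follows from (2.1).

(b) By Mehler's formula and Gaussian integration by parts, with $z\sim\mathcal N(0,I_r)$,

$$H_t(y)=(1-e^{-2t})^{-1/2}\,\mathbb E_z\big[w\big(e^{-t}y+\sqrt{1-e^{-2t}}\,z\big)z^T\big].$$

The map $w$ is 1-Lipschitz and the coordinates of $z$ are orthonormal. Bessel's inequality therefore gives, in Frobenius norm,

$$|H_t(y)-H_t(y')|\le(e^{2t}-1)^{-1/2}|y-y'|\le t^{-1/2}|y-y'|.\tag{3.2}$$

This implies the bound on $\nabla\operatorname{tr}H_t$. As $H_t$ is a symmetric Jacobian, $\nabla H_t$ is symmetric in all three indices. Thus $\nabla(H_tV)=H_t\nabla V+\partial_VH_t$, where $\partial_V$ is the directional derivative. Taking traces gives the identity. The norm bound follows from (2.1) and (3.2).

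(c) Fix $\tau\in(0,1]$. The functions $|y|$ and $|w-w_\tau|$ are 2-Lipschitz, so they lie within $O(1)$ of their means in $L^4$. By (3.1),

$$r^{-1/2}|w-w_\tau|\le\sqrt\tau+R,\qquad r^{-1}|y|\,|w-w_\tau|\le\sqrt\tau+R.\tag{3.3}$$

Apply (b) to $V=w-w_\tau$, whose norm in $W$ is $O(\sqrt r)$. This gives

$$r^{-1}\big|\operatorname{tr}(HH_t)-\operatorname{tr}(H_\tau H_t)\big|\le2\sqrt{\tau/t}+R.$$

By (3.2), the function $r^{-1}\operatorname{tr}(H_\tau H_t)$ is $O(r^{-1/2})$-Lipschitz, so it equals its mean plus $R$. For $\tau=t$, that mean tends to $\kappa(2t)$, which proves the second claim. For general $\tau$, it follows that $r^{-1}\operatorname{tr}(HH_t)$ differs from its own mean by at most $4\sqrt{\tau/t}+R$. Multiply by $\rho$, take expectations, and let first $r\to\infty$ and then $\tau\to0$.

(d) Since $H^2=I$,

$$\mathcal KU_t=\tfrac12\big(1-r^{-1}\operatorname{tr}(HH_t)\big)+(2r)^{-1}\langle Hy,w_t-w\rangle.$$

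Now use (c) and (3.3). ∎

The second family detects the remaining part of $X$. We apply Lemma A.2 to $X$, and in Subsection 3.3 to $X$ and $a_k$ together. Along a subsequence, it provides chaos elements $\xi_1,\xi_2,\dots$ of fixed degrees $d_1,d_2,\dots$, which converge in law to independent standard Gaussians $G=(G_1,G_2,\dots)$. It also provides functions $F_t$ and $F$ of $G$ such that

$$(\xi,O_tX)\to(G,F_t)\ \text{ in law},\qquad F_t\to F\ \text{ in }L^2\text{ as }t\downarrow0.\tag{3.4}$$

A *test function* is a smooth bounded function with bounded derivatives, depending on finitely many coordinates.

**Lemma 3.2.** *For every test function $\Psi:\mathbb R^J\to\mathbb R^J$, there are a vector field $V$ and a matrix field $Y$, both bounded in $W$, such that*

$$|V|^2+|Y|^2\le|\Psi(\xi)|^2,\qquad\mathcal KV=\varepsilon\langle Hy,V\rangle-\varepsilon\operatorname{tr}(HY)+R,$$

*and $\nabla^*V-(\nabla^*\Psi)(\xi)\to0$ in $L^2$. Here $\nabla^*\Psi$ is computed in $\mathbb R^J$.*

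*Proof.* For $j,l\le J$, put

$$\Gamma_{jl}=\frac{\langle\nabla\xi_j,\nabla\xi_l\rangle+\langle\nabla^2\xi_j,\nabla^2\xi_l\rangle}{d_jd_l},\qquad\zeta=(1+|\Gamma-I|)^{-1/2}.$$

By Lemma A.2, the polynomial $\Gamma-I$ tends to zero in $L^2$. By hypercontractivity, $\zeta\to1$ and $\nabla\zeta\to0$ in every $L^p$ with $p<\infty$. Define

$$\psi_j=\zeta\,\Psi_j(\xi)/d_j,\qquad V=\sum_j\psi_j\nabla\xi_j,\qquad Y=\sum_j\psi_j\nabla^2\xi_j.$$

These fields are bounded in $W$, and $|V|^2+|Y|^2=\zeta^2\Psi^T\Gamma\Psi\le|\Psi|^2$. Also,

$$\operatorname{tr}(H\nabla V)=\operatorname{tr}(HY)+\sum_j\langle H\nabla\xi_j,\nabla\psi_j\rangle,$$

and the last sum is bounded in $L^2$. Finally, $\nabla^*V=\sum_j(d_j\psi_j\xi_j-\langle\nabla\psi_j,\nabla\xi_j\rangle)$. The stated convergence follows from $\langle\nabla\xi_l,\nabla\xi_j\rangle\to d_j\delta_{jl}$. ∎

### 3.2. Limit laws

The two families give complementary bounds. The sensitive part of $X$ is Gaussian with variance $\sigma^2$, and the rest has squared Lipschitz constant at most $1-\sigma^2$.

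**Proposition 3.3.** *Along the subsequence above, $(X,\xi)$ converges in law to $(F+\sigma G_0,G)$, where $G_0\sim\mathcal N(0,1)$ is independent of $G$. For every $J$, the conditional expectation $\mathbb E[F\mid G_1,\dots,G_J]$ is a $\sqrt{1-\sigma^2}$-Lipschitz function of $(G_1,\dots,G_J)$.*

*Proof.* Since $\mathbb EX^2\le1$, the laws of $(X,\xi)$ are tight. Let $(X_\infty,G)$ be a limit point. Take scalar test functions $g$ and $\psi$, and use $V=\psi(\xi)U_t$ in (2.2). The gradient of $\psi(\xi)$ is bounded in $L^2$. By Lemma 3.1(a), with errors measured in $L^1$ and constants independent of $t$,

$$\nabla^*V=\psi(\xi)(X-O_tX)+O(\sqrt t),\qquad\mathcal KV=\psi(\xi)\mathcal KU_t+O(\varepsilon).$$

The two fractions in (2.2) are $g(X)+O(\varepsilon)$ and $g'(X)+O(\varepsilon)$. Let $r\to\infty$ and then $t\to0$, using (3.4) and Lemma 3.1(d) with $\rho=1$. The $L^2$ bounds on $X$ and $O_tX$ justify passing to the limit, and we obtain

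$$\mathbb E\big[\psi(G)g(X_\infty)(X_\infty-F)\big]=\sigma^2\,\mathbb E\big[\psi(G)g'(X_\infty)\big].$$

With $g(x)=e^{iux}$, this says that $\chi(u)=\mathbb E[e^{iuX_\infty}\mid G]$ solves $\chi'=(iF-\sigma^2u)\chi$. So the conditional law of $X_\infty$ given $G$ is $\mathcal N(F,\sigma^2)$, which proves the first claim.

For the second, insert the field $V$ of Lemma 3.2 in (2.3). By self-adjointness of $O_t$ and (2.1),

$$\varepsilon\,\mathbb E\operatorname{tr}\big((H-H_t)Y\big)=\varepsilon\,\mathbb E\operatorname{tr}\big(H(Y-O_tY)\big)=O(\sqrt t).$$

Cauchy–Schwarz then gives

$$|\mathbb E[X\nabla^*V]|\le\mathbb E\Big[\Big(\frac{|y|^2+|H_t|^2}{2r}\Big)^{1/2}|\Psi(\xi)|\Big]+O(\sqrt t)+o(1).$$

By Lemma 3.1(c), the fraction converges in $L^1$ to $(1+\kappa(2t))/2$. This tends to $1-\sigma^2$ as $t\to0$. Hence

$$\big|\mathbb E[F\,(\nabla^*\Psi)(G)]\big|\le\sqrt{1-\sigma^2}\;\mathbb E|\Psi(G)|$$

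for every test function $\Psi$. By duality, the distributional gradient of $\mathbb E[F\mid G_1,\dots,G_J]$ is bounded by $\sqrt{1-\sigma^2}$. ∎

We need two classical results. First, the Gaussian isoperimetric inequality [3, 4] implies that the distribution function $\Lambda$ of a 1-Lipschitz function of a standard Gaussian vector satisfies

$$\Lambda(x+u)\ge\Phi\big(\Phi^{-1}(\Lambda(x))+u\big)\qquad\text{for }u\ge0.\tag{3.5}$$

Consequently $\Lambda^{-1}\circ\Phi$ is nondecreasing and 1-Lipschitz. Second, by Moreau [17], the proximal operators of proper lower semi-continuous convex functions are exactly the 1-Lipschitz gradients of convex functions. On the real line, they are the nondecreasing 1-Lipschitz maps.

**Theorem 3.4.** *A probability distribution on $\mathbb R$ is the limit law of $X$ along some sequence of problems with $r\to\infty$ if and only if it has mean zero and is the law of*

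$$\operatorname{prox}_h(G_0),\qquad G_0\sim\mathcal N(0,1),$$

*for a proper lower semi-continuous convex function $h$ on $\mathbb R$. Every such distribution is attained with $f(x)=\|x\|_1$.*

*Proof.* Suppose that $X$ converges in law. By Proposition 3.3, the limit is the law of $F+\sigma G_0$. It is centered, because $X$ is centered and bounded in $L^2$. Each variable $\mathbb E[F\mid G_1,\dots,G_J]+\sigma G_0$ is a centered 1-Lipschitz function of $J+1$ independent Gaussians. By (3.5), it has the law of $T_J(G_0)$ for a nondecreasing 1-Lipschitz map $T_J$, and $|T_J(0)|\le\mathbb E|G_0|$.

These variables converge in $L^2$ to $F+\sigma G_0$. By Arzelà–Ascoli, a subsequence of the $T_J$ converges to a nondecreasing 1-Lipschitz map $T$. The limit law is that of $T(G_0)$.

Conversely, let $T$ be nondecreasing and 1-Lipschitz with $\mathbb ET(G_0)=0$. Put $d=r-1$ and

$$\beta(s)=\int_0^sT'\big(\sqrt2(u-\sqrt d)\big)\,\mathbf 1\{|u-\sqrt d|\le d^{1/4}\}\,du.$$

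Then $0\le\beta'\le1$ and $0\le\beta\le2d^{1/4}$. The map $y\mapsto\beta(|y|)y/|y|$ on $\mathbb R^d$ is a gradient. Its Jacobian has the eigenvalue $\beta'(|y|)$ once and the eigenvalue $\beta(|y|)/|y|$ with multiplicity $d-1$. These lie in $[0,1]$, so the map is the proximal operator of a convex function $h_d$.

Given $y\sim\mathcal N(0,I_d)$, let $D_{h_d}$ be a sum of independent Bernoulli variables whose parameters are these eigenvalues. The variable $S=\sqrt2(|y|-\sqrt d)$ converges in law to $G_0$. The conditional mean of $D_{h_d}$ is therefore $\sqrt d\,\beta(|y|)+O_{\mathbb P}(d^{1/4})$, and its conditional variance is $O_{\mathbb P}(d^{3/4})$. With probability tending to one, $\sqrt2\,\beta(|y|)=c_d+T(S)$ for a constant $c_d$. Hence

$$D_{h_d}/\sqrt{d/2}-c_d\to T(G_0)\quad\text{in law}.$$

By Lemma A.3, there is a lasso problem of rank $r$ whose sparsity level $D$ is within total variation distance $1/r$ of $1+D_{h_d}$. Then $D/\sqrt{d/2}-c_d$ has the same limit. This sequence is tight and has bounded variance, so it is bounded in $L^2$ and its mean tends to zero. Thus $X\to T(G_0)$ in law. ∎

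For example, the projection of $G_0$ onto $[-1,1]$ is a limit law with two atoms. Smooth increasing maps $T$ give densities with any number of modes.

### 3.3. Isoperimetry

Theorem 3.4 bounds from below the probability of an interval containing on the order of $\sqrt r$ sparsity levels. We now show that the corresponding bound holds for each level separately.

**Theorem 3.5.** *There is a universal sequence $\Delta_r\to0$ such that, for every problem of rank $r$ and every integer $k$,*

$$\sqrt{r/2}\;\mathbb P(D=k)\ \ge\ \mathcal I\big(\mathbb P(D\le k)\big)-\Delta_r.$$

*The statement is false if $\mathcal I$ is multiplied by any constant larger than one.*

*Proof.* Suppose that no such sequence exists. Then there are problems with $r\to\infty$, and integers $k$, such that

$$\mathbb P(D\le k)\to\alpha,\qquad\mathbb E\rho_k\to p<\mathcal I(\alpha).$$

In particular $0<\alpha<1$, $\mathbb P(D=k)\to0$, and $\rho_k$ is eventually a weight. By Chebyshev's inequality, $(k-\mathbb ED)/\sqrt{r/2}$ is bounded, so we may assume that it converges to some $x$. Pass to a subsequence as in Subsection 3.1, applying Lemma A.2 to both $X$ and $a_k$. We show that $p\ge\mathcal I(\alpha)$.

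*Case 1: $\sigma>0$.* Take $V=U_t$ in (2.4), and let first $r\to\infty$ and then $t\to0$. The law of $F+\sigma G_0$ has no atoms. So Lemma 3.1(a) and (d), together with (3.4) and Proposition 3.3, give

$$\sigma^2p=\mathbb E\big[\mathbf 1\{F+\sigma G_0>x\}\,\sigma G_0\big]=\sigma\,\mathbb E\,\varphi\Big(\frac{x-F}\sigma\Big).$$

Thus $p$ is the value at $x$ of the continuous density of $F+\sigma G_0$. By Theorem 3.4, the distribution function $\Lambda$ of this variable satisfies (3.5), and $\Lambda(x)=\alpha$. Differentiating (3.5) at $u=0$ gives $p\ge\mathcal I(\alpha)$.

*Case 2: $\sigma=0$.* The limit law may now have an atom at $x$. We first show that $a_k$ is nevertheless asymptotically a function of $\xi$. By (2.4) and Lemma 3.1(b), Lemma 2.5 applies to $a_k$ with

$$Z=\varepsilon\rho_k\big((H-H_t)y+\nabla\operatorname{tr}H_t\big),\qquad B=-\varepsilon\rho_k(H-H_t),\qquad\theta=\sqrt{\mathbb P(D=k)/t}.$$

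For fixed $t$, we have $\theta\to0$. Also $\|Z\|_{L^1}$ is bounded, because $|y|/\sqrt r=1+R$. Lemma 3.1(c) and Cauchy–Schwarz give

$$\limsup\|B\|_{L^1}^2\le1-2\kappa(t)+\kappa(2t).$$

The right side tends to zero with $t$, since $\kappa(0+)=1$.

Given $\eta>0$, choose $t$ so that $\limsup\|B\|_{L^1}\le\eta$. Take $h_1,h_2$ from Lemma 2.5, and let $\tilde h$ be $\mathbb Ea_k+h_1$ truncated to $[0,1]$. Then $\|\nabla\tilde h\|_{L^2}\le C_\eta$ for a constant $C_\eta$, and

$$\|a_k-\tilde h\|_{L^2}^2\le2\eta+\|h_2\|_{L^2}^2\le3\eta+o(1).$$

Since $I-O_s$ is a contraction on $L^2$, (2.1) gives $\limsup\|a_k-O_sa_k\|_{L^2}\le\sqrt{3\eta}+C_\eta\sqrt s$. As $\eta$ is arbitrary,

$$\lim_{s\downarrow0}\ \limsup_{r\to\infty}\|a_k-O_sa_k\|_{L^2}=0.$$

Lemma A.2 now shows that $(\xi,a_k)\to(G,a_\infty)$ in law, where $a_\infty$ is a function of $G$. It takes only the values $0$ and $1$, and has mean $1-\alpha$.

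Next, let $\Psi$ be a test function with $|\Psi|\le1$. The field $V$ of Lemma 3.2 satisfies

$$|\mathcal KV|\le\varepsilon\sqrt{|y|^2+r}+R=1+R.$$

Passing to the limit in (2.4) gives

$$\mathbb E[a_\infty(\nabla^*\Psi)(G)]\le p.\tag{3.6}$$

On $\mathbb R^J$, put $u=O_s\mathbb E[a_\infty\mid G_1,\dots,G_J]$. Applying (3.6) to $O_s\Psi$ and using $O_s\nabla^*=e^{-s}\nabla^*O_s$ shows that $\mathbb E|\nabla u|\le p$. Bobkov's inequality [3] states that

$$\mathcal I(\mathbb Eu)\le\mathbb E\sqrt{\mathcal I(u)^2+|\nabla u|^2}$$

for every smooth $u:\mathbb R^J\to[0,1]$. Hence $\mathcal I(\alpha)=\mathcal I(1-\alpha)\le\mathbb E\,\mathcal I(u)+p$. Let $s\to0$ and then let $J$ exhaust the coordinates. Then $\mathbb E\,\mathcal I(u)\to\mathbb E\,\mathcal I(a_\infty)=0$, so again $p\ge\mathcal I(\alpha)$.

For optimality, use Theorem 3.4 to choose problems with $X\to G_0$. Summing the inequality with $c\,\mathcal I$ in place of $\mathcal I$ over $|k-\mathbb ED|\le\sqrt{r/2}$ gives $\int_{-1}^1\varphi\ge c\int_{-1}^1\varphi$ in the limit. Thus $c\le1$. ∎

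## 4. Application to Bayesian Linear Inverse Problems

We now read the law of $x^\star$ as a posterior. Subsection 4.1 states what it can say about the number of active components. Subsection 4.2 shows that non-Gaussian limits already occur for a simple, well-conditioned operator.

### 4.1. Uncertainty about the model dimension

**Corollary 4.1.** *As $r\to\infty$, the following hold uniformly over all problems of rank $r$.*

*(a) Every median $k$ of $D$ satisfies $\mathbb P(D=k)\ge(1-o(1))/\sqrt{\pi r}$.*

*(b) For fixed $0<\alpha<\beta<1$, the quantiles of $D$ satisfy*

$$q_\beta-q_\alpha\le\big(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)+o(1)\big)\sqrt{r/2}.$$

*(c) Fix $u>0$. Suppose that a law on the integers gives mass $1/2$ to each of $(-\infty,k]$ and $[k+u\sqrt{r/2},\infty)$. Its total variation distance from the law of $D$ is at least $\Phi(u)-\frac12-o(1)$.*

*Proof.* For (a), we may assume $\mathbb P(D=k)\le r^{-1/2}$. Then $\mathbb P(D\le k)\to1/2$, and Theorem 3.5 applies with $\mathcal I(1/2)=(2\pi)^{-1/2}$.

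For (b), tightness and Theorem 3.4 show that every sequence of problems has a subsequence with $X\to T(G_0)$, where $T$ is nondecreasing and 1-Lipschitz. The limiting quantile function $T\circ\Phi^{-1}$ is continuous, so the quantiles converge.

For (c), pass to a subsequence along which $\mathbb P(D\le k)\to\alpha$ and $\mathbb P(D<k+u\sqrt{r/2})\to\beta$. The distance is asymptotically at least $(\frac12-\alpha)_++(\beta-\frac12)_+$. This is at least $\frac12$ if $\alpha=0$ or $\beta=1$. Otherwise, apply (b) at levels slightly below $\alpha$ and slightly above $\beta$, to get $\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\ge u$. The claim follows because $\Phi-\frac12$ is increasing and subadditive on $[0,\infty)$. ∎

For example, the equal-tailed 95% credible interval for $D$ has length at most $(2.772+o(1))\sqrt r$. By (c), no choice of piecewise linear convex regularizer, even one depending on the data, can approximate a posterior that is split between two well-separated ranges of dimensions.

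### 4.2. A signal on an unknown background

Consider a nonnegative signal $x\in\mathbb R^n_+$ and a nonnegative background level $x_0$, which is also measured directly. Take $\lambda=1$, let $f$ be the nonnegativity constraint, and put

$$A(x,x_0)=\big(x+x_0\mathbf 1/\sqrt n,\ x_0\big),\qquad b=\big(0,\ \sqrt{n/(2\pi)}\big).$$

This operator is square, with condition number less than $3$. Write the perturbation as $(y_1,\dots,y_n,y_0)$ and define

$$N_1=\frac1{\sqrt n}\sum_{i=1}^n\Big(\mathbf 1_{y_i>0}-\frac12\Big),\qquad N_2=y_0-\frac1{\sqrt n}\sum_{i=1}^n\Big((-y_i)_+-\frac1{\sqrt{2\pi}}\Big).$$

For fixed $x_0$, the optimal signal is $x_i=(y_i-x_0/\sqrt n)_+$. The derivative of the remaining objective in $x_0$ is

$$\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{x_0}{\sqrt n}-y_i\Big)_++x_0-\sqrt{\frac n{2\pi}}-y_0=\frac32x_0-N_2+o_{\mathbb P}(1).$$

The number of positive $x_i$ is $n/2+\sqrt n\,(N_1-x_0/\sqrt{2\pi}+o_{\mathbb P}(1))$. Both expansions follow from Chebyshev's inequality, and monotonicity makes them locally uniform in $x_0$. Hence $x_0^\star=\frac23(N_2)_++o_{\mathbb P}(1)$, and

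$$\frac{D-n/2}{\sqrt n}=N_1-c\,(N_2)_++o_{\mathbb P}(1),\qquad c=\frac2{3\sqrt{2\pi}}.$$

In the limit, $(N_1,N_2)$ is Gaussian with $\operatorname{Cov}(N_1,N_2)=1/(2\sqrt{2\pi})$ and $\operatorname{Var}N_2=\frac32-\frac1{2\pi}$. So $N_1=c'N_2+N'$, with $N'$ Gaussian and independent of $N_2$, and $0<c'<c$. The variable $c'N_2-c(N_2)_+$ is nonpositive and not constant. By Cramér's decomposition theorem, the limit law of the sparsity level is not Gaussian.

## 5. Conclusions and Further Research

The implicit model weights of a regularized Gaussian obey a universal constraint. In high dimension, the law of the sparsity level satisfies the isoperimetric inequality of a Gaussian with variance $r/2$, down to individual integers. At the scale $\sqrt r$ there is no further constraint on its shape, since the lasso attains every centered one-dimensional regularized Gaussian as a limit.

Several questions remain open. The proof of Theorem 3.5 uses compactness and gives no rate for $\Delta_r$; only the weaker Theorem 2.6 is explicit. When $D$ fluctuates by $o(\sqrt r)$, the limit in Theorem 3.4 is a point mass, and we have not classified limits under finer normalizations. The lasso operators in that theorem may have very many columns, and we do not know which limits remain when $n=O(r)$. Finally, all results concern fixed hyperparameters. They apply to each signal update of the Gibbs sampler in [8], while its stationary distribution involves a further mixture.

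## Appendix A. Auxiliary lemmas and proofs

The first lemma is a vector-valued Gaussian form of partial balayage [11]. The idea of obtaining dimension-free weak-type bounds from an obstacle problem is taken from [19].

**Lemma A.1.** *Let $B\in L^2$ take values in a finite-dimensional Euclidean space, and let $c,\eta>0$. Then $B=B'+(\mathcal L+c)U$, where $U$ has two derivatives in $L^2$ and*

$$\mathbb P(U\ne0)\le\eta,\qquad\|B'\|_{L^2}\le\eta^{-1/2}\|B\|_{L^1}.$$

*Moreover, $\nabla U$ and $\nabla^2U$ vanish almost everywhere on $\{U=0\}$.*

*Proof.* Assume $B\ne0$ and put $\ell=\|B\|_{L^1}/\eta$. Let $U\in W$ minimize the continuous, coercive and convex functional

$$\mathbb E\Big[\tfrac12|\nabla U|^2+\tfrac c2|U|^2+\ell|U|-\langle B,U\rangle\Big].$$

The optimality condition is $(\mathcal L+c)U=B-B'$, where $|B'|\le\ell$ and $B'=\ell U/|U|$ on $\Omega=\{U\ne0\}$. So $U$ lies in the domain of $\mathcal L$ and has two derivatives in $L^2$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice proves the last assertion, and shows that $B'=B$ almost everywhere outside $\Omega$.

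Test the equation against $U/\sqrt{|U|^2+s}$ with $s>0$. The map $u\mapsto u/\sqrt{|u|^2+s}$ has a positive semidefinite Jacobian, so the contribution of $(\mathcal L+c)U$ is nonnegative. Letting $s\to0$ gives $\ell\,\mathbb P(\Omega)\le\mathbb E[|B|\mathbf 1_\Omega]$. Hence $\mathbb P(\Omega)\le\eta$ and $\|B'\|_{L^1}\le\|B\|_{L^1}$. Finally, $\|B'\|_{L^2}^2\le\ell\|B'\|_{L^1}$. ∎

The second lemma is a known decomposition of Gaussian polynomials. It goes back to De and Servedio [6]; see [12] for limit versions and [13] for an ultrafilter formulation. We include a proof of the form used here.

**Lemma A.2.** *Consider finitely many sequences of functions of $y$, each bounded in $L^2$. Along a subsequence, there is an at most countable family of sequences $\xi_j$, lying in chaoses of fixed degrees $d_j\ge1$, with the following properties.*

*(i) In $L^2$, we have $\langle\nabla\xi_j,\nabla\xi_l\rangle\to d_j\delta_{jl}$ and $\langle\nabla^2\xi_j,\nabla^2\xi_l\rangle\to d_j(d_j-1)\delta_{jl}$. The family $\xi$ converges in law to a family $G$ of independent standard Gaussians.*

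*(ii) For each given sequence $h$, there are functions $F_t$ and $F$ of $G$ such that $(\xi,O_th)\to(G,F_t)$ in law for every $t>0$, and $F_t\to F$ in $L^2$ as $t\downarrow0$.*

*Proof.* At first, take all limits along a free ultrafilter. Let $\mathcal H_d$ be the Hilbert ultraproduct of the $d$-th chaoses, that is, the space of bounded sequences modulo those whose norm tends to zero. Write its elements as multiple Wiener integrals $I_d(u)$ of symmetric tensors. For $d\ge1$, call $I_d(u)$ *primitive* if it is orthogonal to $I_d(v\mathbin{\tilde\otimes}v')$ for all bounded sequences of symmetric tensors $v,v'$ of orders $e$ and $d-e$, where $0<e<d$.

If $I_d(u)$ is primitive, every flattening of $u$ into a matrix has operator norm tending to zero. To see this, take $v,v'$ to be leading singular vectors. For two primitive elements $\xi=I_d(u)$ and $\xi'=I_{d'}(u')$, each contraction $u\otimes_eu'$ with $e\ge1$ therefore tends to zero, unless $e=d=d'$. By the product formula [18], $\langle\nabla\xi,\nabla\xi'\rangle$ and $\langle\nabla^2\xi,\nabla^2\xi'\rangle$ are fixed linear combinations of the integrals of these contractions. Up to $o(1)$ in $L^2$, they thus equal their means $d\,\mathbb E[\xi\xi']$ and $d(d-1)\mathbb E[\xi\xi']$.

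We claim that every element of $\mathcal H_d$ can be approximated by polynomials in primitive elements, of degree at most $d$ in $y$. By the definition of primitivity, it suffices to treat $I_d(v\mathbin{\tilde\otimes}v')$. This equals $I_e(v)I_{d-e}(v')$ minus bounded elements of lower chaoses. Multiplication is $L^2$-continuous on polynomials of bounded degree, by hypercontractivity. The claim follows by induction on $d$.

Countably many primitive elements suffice to approximate all chaos components of the given sequences. Orthonormalize them within each $\mathcal H_d$, and call the result $(\xi_j)$. Only countably many numerical limits are now involved, so they are ordinary limits along a subsequence. This gives the $L^2$ limits in (i). For a test function $\psi$,

$$d_j\,\mathbb E[\xi_j\psi(\xi)]=\sum_l\mathbb E\big[\partial_l\psi(\xi)\langle\nabla\xi_l,\nabla\xi_j\rangle\big].$$

Every limit point $G$ of $\xi$ thus satisfies $\mathbb E[G_j\psi(G)]=\mathbb E[\partial_j\psi(G)]$, which characterizes independent standard Gaussians.

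By hypercontractivity, all mixed moments of $\xi$ converge. The polynomials approximating $h^{(d)}$, evaluated at $G$, therefore converge in $L^2$ to a function $F^{(d)}$. These functions are orthogonal and their norms are square summable. Put $F=\sum_dF^{(d)}$ and $F_t=\sum_de^{-dt}F^{(d)}$. For fixed $t>0$, the tails of $O_th=\sum_de^{-dt}h^{(d)}$ are uniformly small in $L^2$, and (ii) follows. ∎

For the last lemma, let $h$ be a proper lower semi-continuous convex function on $\mathbb R^d$. The Jacobian of $\operatorname{prox}_h$ is almost everywhere symmetric, with eigenvalues in $[0,1]$. Given $y\sim\mathcal N(0,I_d)$, let $D_h$ be a sum of independent Bernoulli variables whose parameters are the eigenvalues at $y$.

**Lemma A.3.** *The law of $1+D_h$ is a total variation limit of laws of sparsity levels of problems with $f(x)=\|x\|_1$ and rank $d+1$ that satisfy Assumption 2.1.*

*Proof.* We first show that the law of $D_h$ is continuous under pointwise convergence of $\operatorname{prox}_h$. This is a form of the classical weak continuity of Jacobian determinants. For $s\in(0,1)$, the map $S=\mathrm{id}-(1-s)\operatorname{prox}_h$ is a 2-Lipschitz bijection with a $1/s$-Lipschitz inverse. A change of variables gives

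$$\mathbb E\,s^{D_h}=\mathbb E\det\nabla S(y)=(2\pi)^{-d/2}\int e^{-|S^{-1}(z)|^2/2}\,dz.$$

If such maps $S_j$ converge pointwise to $S$, then $|S_j^{-1}(z)-S^{-1}(z)|\le s^{-1}|z-S_j(S^{-1}(z))|\to0$. The bound $|S_j^{-1}(z)|\ge|z-S_j(0)|/2$ allows dominated convergence. So the generating polynomials converge, and the laws converge in total variation.

Proximal operators converge pointwise when the convex functions epi-converge to a proper limit. This covers increasing convergence of lower semi-continuous convex functions, and pointwise convergence of finite convex functions to a finite limit [20, Chapters 7 and 12]. Since $h$ is an increasing limit of finite maxima of affine functions, we may assume

$$h(x)=\max_{i\le N}\big(\langle v_i,x\rangle+c_i\big).$$

For $K>0$, define a norm on $\mathbb R^d\times\mathbb R$ by

$$\nu_K(x,\tau)=\max_{i\le N}\big|\langle v_i,x\rangle+(1+c_i/K)\tau\big|+K^{-2}|(x,\tau)|.$$

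As $K\to\infty$, we have $\nu_K(x,K+\tau)-K\to h(x)+\tau$ pointwise. The proximal operator of the limit is $(x,\tau)\mapsto(\operatorname{prox}_h(x),\tau-1)$. With $b=(0,K)$, the law of $D_{\nu_K(b+\cdot)}$ therefore tends to that of $1+D_h$.

Now fix $K$. Choose matrices $A$ of rank $d+1$, with columns in general position, such that the convex hulls of the columns and their negatives converge to the unit ball of $\nu_K$. The norms $\nu_A(z)=\min\{\|x\|_1:Ax=z\}$ then converge pointwise to $\nu_K$. General position holds for almost every matrix, and it makes the lasso solution unique for all data [21]. For these lasso problems, with $\lambda=1$,

$$P(y)=b+\operatorname{prox}_{\nu_A(b+\cdot)}(y).$$

By Lemma 2.3, the sparsity level equals $D_{\nu_A(b+\cdot)}$ almost surely. The continuity proved above completes the argument. ∎
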